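# On the Number of Iterations of Schur Interior-Point Methods for Randomly Perturbed Partially Separable Quadratic Programs

Claude

*Autonomous unpublished manuscript*

A Schur interior-point method (SIPM) handles a partially separable program with $K$ subproblems at a cost per iteration that is linear in $K$, but the classical bound on its number of iterations grows like $\sqrt K$. We show that the growth is only polylogarithmic for linear and convex quadratic programs whose right-hand sides and global cost vector carry Gaussian noise of size $\sigma$. The method takes ordinary Newton steps along the ordinary central path, and it starts near that path with barrier parameter one. The expected number of iterations needed to reduce the parameter to $\varepsilon$ is polynomial in $\ln K$, $\ln(1/\varepsilon)$, $1/\sigma$, the number of global variables, the size and a condition number of a single subproblem, and a bound on the feasible region. We assume neither the strong linear independence constraint qualification nor complete recourse. We also show that, without noise, feasible methods that keep the complementarity products bounded can need order $\sqrt K$ iterations with only two global variables.

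*Key words:* Schur complement; decomposition algorithms; interior-point methods; smoothed analysis

*MSC2020 subject classification:* Primary: 90C51; secondary: 49M27, 90C15, 90C60

## 1. Introduction.

The subject of this paper is the convex quadratic *partially separable program* (PSP)

$$
\begin{aligned}
\min_{x,y_1,\dots,y_K}\quad & c^Tx+\frac1K\sum_{k=1}^K F_k(x,y_k)\\
\text{s.t.}\quad & T_kx+W_ky_k\ge h_k,\qquad k=1,\dots,K,
\end{aligned}
\tag{1}
$$

where $F_k(x,y_k)=q_k^Ty_k+\frac12\|C_kx+E_ky_k\|^2$. There are $n\ge1$ global variables $x$. Subproblem $k$ has $n_k\ge0$ local variables $y_k$ and between one and $m$ constraints. Two-stage stochastic linear and quadratic programs are the main examples, and in them $K$ is often enormous compared with $n$ and $m$.

A *Schur interior-point method* (SIPM) applies primal-dual Newton steps to the whole of (1). It computes each step from $K$ small factorizations and one $n\times n$ system; see Birge and Qi [2] for early work on this structure. DeMiguel and Nogales [3] relate SIPMs to bilevel decomposition. They also obtain fast local convergence without the *strong linear independence constraint qualification* (SLICQ), which asks that the active rows of each $W_k$ be independent. Removing this condition matters here, because it fails at every vertex of the feasible region. Lou et al. [10] prove superlinear convergence without SLICQ for a bilevel method.

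These results concern the last iterations on a fixed problem. To know whether decomposition scales, one must also know how the total number of iterations depends on $K$. The classical bound is of order $\sqrt{Km}\,\ln(1/\varepsilon)$ (Monteiro and Adler [13]), and the same square root appears for barrier-based bilevel decomposition (Zhao [20]). In practice, iteration counts grow far more slowly (Gondzio [7]).

Several lines of work bear on this gap. Mizuno et al. [12] anticipate logarithmic growth by a heuristic probabilistic argument. Mehrotra and Özevin [11] obtain a bound independent of $K$ for a weighted bilevel method, under a probabilistic self-concordance hypothesis. Portnoy and Koenker [15] lower the power of $K$ for $\ell_1$ regression under a statistical model. For linear programs, Lee and Sidford [9] reweight the central path and obtain, up to logarithms, the square root of the number of variables. That number exceeds $K$ as soon as each subproblem has a local variable.

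Our setting is the smoothed analysis of Spielman and Teng [17], in which arbitrary data are slightly perturbed at random. Like Kelner and Spielman [8], we leave the constraint matrix unperturbed. Vershynin [19] proves a smoothed bound for the simplex method that is polylogarithmic in the number of constraints. The smoothed bound of Dunagan et al. [6] for interior-point methods retains the square root.

We make two contributions. The first is to remove the power of $K$. Suppose that $c$ and the $h_k$ are perturbed by Gaussian noise of standard deviation $\sigma$, and that the scaling and boundedness assumptions of §2 hold. Then an SIPM with a simple adaptive barrier update, started near the central path, reduces the barrier parameter from $1$ to $\varepsilon$ in

$$
O\!\left(n^2m^4\chi^3D^2\sigma^{-3}\,\ln^7\!\Big(\frac{4Kmn\chi D}{\sigma}\Big)\ln^2\frac1\varepsilon\right)
$$

expected iterations. Here $\chi$ is a condition number of a single subproblem and $D$ bounds the feasible region. The iterations use no weights and never solve a subproblem. To our knowledge, this is the first bound polylogarithmic in $K$ for the ordinary primal-dual central path on such a class of problems.

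The second contribution is a lower bound for feasible methods that keep the complementarity products bounded. Without noise, they can need order $\sqrt K$ iterations even when $n=2$ and $m=\chi=1$. The same example shows that a bound polylogarithmic in $K$ must contain a power of $1/\sigma$.

Section 2 gives the assumptions, and §3 states the method. In §4, we estimate the region in which Newton's method converges quadratically. In §5, we analyze the effect of the noise. Section 6 proves the upper bound, §7 proves the lower bound, and §8 gives conclusions.

## 2. Notation and assumptions.

Let $z=(x,y_1,\dots,y_K)$, and let $N$ be the total number of constraints, so that $K\le N\le Km$. After multiplying the objective by $K$, we write (1) as

$$
\min\ g^Tz+\tfrac12z^THz\quad\text{s.t.}\quad Az-r=h,\quad r\ge0,
$$

where $g=(Kc,q_1,\dots,q_K)$ and $H\succeq0$.

A subscript $k$ or $l$ selects the block of a subproblem, and a subscript $j$ selects one constraint. Unmarked norms are Euclidean or spectral. We write $e$ for a vector of ones, $\circ$ for the componentwise product, and $R=\operatorname{diag}(r)$. The matrix $(W;E)$ is $W$ stacked on $E$. Constants in $O(\cdot)$ are absolute, except in §7.

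**Assumption A.1.** *The data are $c=\bar c+\sigma\xi$ and $h=\bar h+\sigma\xi'$, where $0<\sigma\le1$ and the entries of $\xi,\xi'$ are independent standard normal variables. All other data are deterministic.*

**Assumption A.2.** *The vectors $\bar c$ and $q_k$ and the matrices $(T_k;C_k)$ and $(W_k;E_k)$ have norm at most one.*

**Assumption A.3.** *If $d\ne0$ and $W_kd\ge0$, then $q_k^Td>0$. Every invertible $n_k\times n_k$ submatrix of $(W_k;E_k)$ has an inverse of norm at most $\chi$, where $\chi\ge1$.*

**Assumption A.4.** *The system $Az\ge\bar h$ has a solution. There is $D\ge1$ such that $Az\ge\bar h-e$ implies $\|x\|\le D$ and $\|C_kx+E_ky_k\|\le D$ for all $k$.*

The first part of A.3 holds automatically when the local variables are bounded, and it implies that $W_k$ has full column rank. The number $\chi$ involves one subproblem at a time. It does not depend on $K$ when the subproblems share the matrix $(W_k;E_k)$, and it can be taken as one when there are no local variables. A subproblem may be infeasible for some values of $x$.

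Let $\Omega$ be the event that $Az>h$ has a solution. By A.3 and A.4, a nonzero direction $d$ with $Ad\ge0$ has zero global component and satisfies $g^Td>0$. Hence $A$ has full column rank. Moreover, on $\Omega$, the barrier function

$$
g^Tz+\tfrac12z^THz-\mu\sum_j\ln(Az-h)_j
\tag{2}
$$

has a unique minimizer for every $c$ and every $\mu>0$. This minimizer defines the *central point*, which solves

$$
Az-r=h,\qquad A^T\lambda=g+Hz,
\tag{3}
$$

together with $r\circ\lambda=\mu e$ and $r,\lambda>0$.

The central point is a smooth function of $(c,h)$. The minimum of (2) is a convex function of $h$, and its gradient is $\lambda$. Strict convexity also shows that a positive solution of (3) is determined by the vector $r\circ\lambda$.

A solution of (3) with $r,\lambda>0$ is called *interior*. It is called *$\mu$-centered* if, in addition,

$$
\|r\circ\lambda/\mu-e\|\le\frac1{64\sqrt N}.
$$

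Such a point is feasible for (1), and its duality gap is $r^T\lambda/K\le2m\mu$.

## 3. The SIPM.

### 3.1. The algorithm.

At an interior point, the Newton direction with target $\mu'$ solves

$$
A\Delta z=\Delta r,\qquad A^T\Delta\lambda=H\Delta z,\qquad \lambda\circ\Delta r+r\circ\Delta\lambda=\mu'e-r\circ\lambda.
\tag{4}
$$

Each subproblem eliminates its own variables from (4), which leaves an $n\times n$ system for $\Delta x$. We count one solution of (4) as one iteration. Because the subproblem residuals are affine in $x$, the Gauss-Seidel bilevel algorithm of [3] generates the same direction for (1).

The method is given in Figure 1, where $J=\lceil\log_2\log_2(128N)\rceil$. It tries to halve the barrier parameter, and it splits the reduction in two whenever Newton's method does not converge quickly. It does not need to know $\sigma$, $\chi$, or $D$.

> **Initialization:** Take a $1$-centered point and set $\mu=1$.
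>
> **While** $\mu>\varepsilon$: call Advance$(\mu,\mu/2)$ and set $\mu\leftarrow\mu/2$.
>
> **Procedure Advance$(\mu,\mu')$:**
>
> (i) **Attempt:** Take $J$ full steps (4) with target $\mu'$. The attempt fails as soon as an iterate violates $r,\lambda>0$ or $\|r\circ\lambda/\mu'-e\|_\infty\le1/2$. It also fails if the last iterate is not $\mu'$-centered.
>
> (ii) **Success:** Keep the last iterate and return.
>
> (iii) **Failure:** Restore the point held before the attempt. With $\mu''=(\mu+\mu')/2$, call Advance$(\mu,\mu'')$ and then Advance$(\mu'',\mu')$.

FIGURE 1. SIPM with an adaptive barrier update.

### 3.2. The Schur complement at a central point.

From here on, all matrices are evaluated at the central point for $\mu$. Define

$$
\hat A=R^{-1}A,\qquad M=\hat A^T\hat A+H/\mu,\qquad P=\hat AM^{-1}\hat A^T,
$$

so that $0\preceq P\preceq I$. Let $Y_k\Delta x$ be the minimizer over $\Delta y$ of

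$$
\|R_k^{-1}(T_k\Delta x+W_k\Delta y)\|^2+\mu^{-1}\|C_k\Delta x+E_k\Delta y\|^2.
\tag{5}
$$

Set $U_k=R_k^{-1}(T_k+W_kY_k)$ and $U=(U_1;\dots;U_K)$. The substitution $\Delta y_k=Y_k\Delta x+\Delta y_k'$ makes $M$ block diagonal. Its global block is the Schur complement

$$
S=U^TU+\mu^{-1}\sum_k(C_k+E_kY_k)^T(C_k+E_kY_k).
$$

Consequently,

$$
P=\operatorname{diag}(P_1,\dots,P_K)+V,\qquad V=US^{-1}U^T,
\tag{6}
$$

where

$$
P_k=R_k^{-1}W_k\big(W_k^TR_k^{-2}W_k+E_k^TE_k/\mu\big)^{-1}W_k^TR_k^{-1}.
$$

The matrices $P_k$ and $V$ lie between $0$ and $I$, and $V$ has rank at most $n$. We write $Q=I-\operatorname{diag}(P_1,\dots,P_K)$, so that $I-P=Q-V$.

Differentiating the equations of the central point gives $M\,dz=\hat A^TR^{-1}dh-dg/\mu$. When only $c$ and $h$ vary, this yields

$$
\begin{aligned}
dx&=S^{-1}\big(U^TR^{-1}dh-(K/\mu)\,dc\big),\\
d\ln\lambda=-R^{-1}dr&=(I-P)R^{-1}dh+(K/\mu)\,US^{-1}dc.
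\end{aligned}
\tag{7}
$$

## 4. The region of quadratic convergence.

Newton's method is affine invariant, so it may be analyzed in any norm (Deuflhard [4]). Non-Euclidean norms serve a related purpose in the function-space analysis of Ulbrich and Ulbrich [18]. In this section, we construct a norm adapted to the Schur complement.

### 4.1. A condition for long steps.

Let $(z^*,r^*,\lambda^*)$ be the central point for $\mu$. The solutions of (3) are parametrized by $v\in\mathbb R^N$ through

$$
z=z^*+M^{-1}\hat A^Tv,\qquad r=r^*\circ(e+Pv),\qquad\lambda=\lambda^*\circ\big(e+(I-P)v\big).
\tag{8}
$$

Here $v$ is the sum of the relative changes in $r$ and $\lambda$. In these coordinates, $r\circ\lambda=\mu\big(e+v+B(v,v)\big)$, where

$$
B(v,\tilde v)=\tfrac12\big[Pv\circ(I-P)\tilde v+P\tilde v\circ(I-P)v\big].
$$

We call the central point *$\kappa$-regular* if some norm $\|\cdot\|_*$ on $\mathbb R^N$ satisfies, for all $v$ and $\tilde v$,

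$$
\begin{gathered}
\|B(v,\tilde v)\|_*\le\|v\|_*\|\tilde v\|_*,\\
\max\{\|Pv\|_\infty,\|(I-P)v\|_\infty\}\le\|v\|_*\le\kappa\|v\|_\infty.
\end{gathered}
\tag{9}
$$

The Euclidean norm shows that every central point is $\sqrt N$-regular. This is the source of the classical bound.

**Proposition 4.1.** *Suppose that the central point for $\mu$ is $\kappa$-regular, and let $\mu'=(1-\alpha)\mu$ with $0<\alpha\le1/(64\kappa)$. Then the attempt in Advance$(\mu,\mu')$ succeeds from every $\mu$-centered point.*

**Proof.** We may assume $\kappa\le\sqrt N$. By (9), $\|v\|_\infty\le2\|v\|_*$, so $\kappa\ge1/2$ and $\alpha\le1/32$.

Consider any norm that satisfies the first inequality in (9), and a vector $f$ of norm $a\le1/8$. The map $v\mapsto f-B(v,v)$ is a contraction of the ball of radius $2a$. Hence $v+B(v,v)=f$ has a solution in that ball.

Apply this first in the Euclidean norm, with $f=r\circ\lambda/\mu-e$ evaluated at the starting point. The solution gives an interior point with the same products as the starting point, so the two points coincide. The coordinate $v^0$ of the starting point therefore satisfies $\|v^0\|\le1/(32\sqrt N)$, and so $\|v^0\|_*\le1/32$.

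Apply it next in $\|\cdot\|_*$, with $f=-\alpha e$. We obtain a zero $\bar v$ of $\Phi(v)=v+B(v,v)+\alpha e$ with $\|\bar v\|_*\le1/32$.

The steps (4) are the Newton steps for $\Phi$. They satisfy

$$
\big(I+2B(v^i,\cdot)\big)(v^{i+1}-\bar v)=B(v^i-\bar v,v^i-\bar v).
$$

Let $\epsilon_i=\|v^i-\bar v\|_*$. If $\epsilon_i\le1/16$, then $\|v^i\|_*\le3/32$ and $\epsilon_{i+1}\le2\epsilon_i^2$. By induction, $2\epsilon_i\le8^{-2^i}$, and (8) shows that all iterates are interior.

Finally, $\Phi(v^i)=v^i-\bar v+B(v^i+\bar v,v^i-\bar v)$, so

$$
\|r^i\circ\lambda^i/\mu'-e\|_\infty=\frac{\|\Phi(v^i)\|_\infty}{1-\alpha}\le4\epsilon_i\le2\cdot8^{-2^i}.
$$

This is at most $1/4$ for all $i$, and at most $1/(64N)$ for $i=J$. $\square$

### 4.2. A norm adapted to the subproblems.

For a set $\mathcal S$ of subproblems, let $U_{\mathcal S}$ consist of the blocks $U_k$ with $k\in\mathcal S$.

**Proposition 4.2.** *Suppose that $\|U_{\mathcal S}S^{-1}\|\le\zeta$, and that $\|U_k\|\|S^{-1}\|\le\zeta$ for every $k\notin\mathcal S$. Then the central point is $\kappa$-regular with*

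$$
\kappa=5\sqrt m\,\Big(1+\sum_k\min\{1,\zeta\|U_k\|\}\Big).
$$

**Proof.** Let $w_k=\min\{1,\zeta\|U_k\|\}$ and $V_{kl}=U_kS^{-1}U_l^T$. Since $\|V\|\le1$ and $\|U_kS^{-1}\|\le\zeta$ for all $k$, we have $\|V_{kl}\|\le w_l$. We claim that

$$
\sum_kw_k\|V_{kl}v_l\|^2\le2w_l^2\|v_l\|^2.
\tag{10}
$$

If $w_l=1$, this follows from $\|V\|\le1$. Otherwise $w_l=\zeta\|U_l\|$, and the terms with $k\in\mathcal S$ sum to at most $\|U_{\mathcal S}S^{-1}U_l^Tv_l\|^2\le w_l^2\|v_l\|^2$. For the other terms, $V^2\preceq V$ gives

$$
\sum_k\|V_{kl}v_l\|^2\le v_l^TV_{ll}v_l\le\|S^{-1}\|\|U_l\|^2\|v_l\|^2.
$$

Because $w_k\|S^{-1}\|\le\zeta^2$ for $k\notin\mathcal S$, these terms also sum to at most $w_l^2\|v_l\|^2$. This proves (10).

Define

$$
\nu(v)=\max_k\|v_k\|+\sum_kw_k\|v_k\|,\qquad\tau_k(v)=\|v_k\|+\|(Vv)_k\|.
$$

By (6), the $k$th blocks of $Pv$ and $(I-P)v$ have norm at most $\tau_k(v)$. The bound $\|V_{kl}\|\le w_l$ gives $\tau_k(v)\le\nu(v)$. The triangle inequality and (10) give

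$$
\Big(\sum_kw_k\tau_k(v)^2\Big)^{1/2}\le\Big(\sum_kw_k\|v_k\|^2\Big)^{1/2}+\sqrt2\sum_lw_l\|v_l\|\le\big(\tfrac12+\sqrt2\big)\nu(v)\le2\nu(v).
$$

Since $\|B(v,\tilde v)_k\|\le\tau_k(v)\tau_k(\tilde v)$, the Cauchy-Schwarz inequality yields $\nu(B(v,\tilde v))\le5\nu(v)\nu(\tilde v)$. The norm $\|v\|_*=5\nu(v)$ therefore satisfies (9) with the stated $\kappa$. $\square$

### 4.3. Bounds for a single constraint.

Let $u_j^T$ be row $j$ of $U$, and let $s_j=S^{-1}u_j$.

**Proposition 4.3.** *Under Assumptions A.2–A.4, every constraint $j$ satisfies*

$$
\|u_j\|\le\frac{2\chi Q_{jj}}{r_j},
\tag{11}
$$

$$
\|s_j\|\le\frac{2\chi}{r_j}\Big[(1-P_{jj})\operatorname{tr}S^{-1}+\|s_j\|^2\Big].
\tag{12}
$$

**Proof.** For the subproblem containing $j$, write (5) as $\|\tilde T\Delta x+\tilde W\Delta y\|^2$. Let $\tilde Q$ be the orthogonal projector onto the complement of the range of $\tilde W$. Then $\tilde Q_{jj}=Q_{jj}$ and $u_j^T\Delta x=(\tilde Q\tilde T\Delta x)_j$. If $Q_{jj}=0$, then $u_j=s_j=0$ and there is nothing to prove.

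Otherwise, $\tilde W$ keeps full column rank when row $j$ is deleted. Let $\Delta y$ solve the least-squares problem without that row. A full-rank least-squares solution is a convex combination of the solutions of the invertible square subsystems (Ben-Tal and Teboulle [1]). Row scaling does not change these solutions, so $\|\Delta y\|\le\chi\|\Delta x\|$.

Let $f=\tilde T\Delta x+\tilde W\Delta y$. The vector obtained from $f$ by setting entry $j$ to zero is orthogonal to the range of $\tilde W$, so $\tilde Q$ leaves it unchanged. Hence $u_j^T\Delta x=(\tilde Qf)_j=Q_{jj}f_j$. Since $|f_j|\le(1+\chi)\|\Delta x\|/r_j$, we obtain (11).

By (6), $Q_{jj}=1-P_{jj}+u_j^Ts_j$. Therefore

$$
Q_{jj}s_j=\big[(1-P_{jj})S^{-1}+s_js_j^T\big]u_j.
$$

Taking norms and using (11) gives (12). $\square$

## 5. The effect of the perturbation.

In this section, Assumptions A.1–A.4 hold and $\mu\in(0,1]$ is deterministic. We show that Proposition 4.2 typically applies with $\zeta$ of order $1/K$. We also show that, apart from a few subproblems, the norms $\|U_k\|$ sum to order $K$, up to logarithms. Set

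$$
\ell=2\ln\frac{4Kmn\chi D}\sigma,\qquad\rho=5D\sqrt\ell,\qquad\eta=\frac\sigma{12\sqrt{m\ell}},\qquad L=2\rho\chi+\frac m\eta.
$$

Let $\mathcal G_0$ be the event $\|h-\bar h\|_\infty\le\sigma\sqrt{2\ell}$. It fails with probability at most $2N\exp(-\ell)\le1/N$. On $\mathcal G_0$, every feasible $z$ satisfies

$$
\|x\|\le\rho,\qquad\|\nabla_xF_k\|\le\rho,\qquad\|\nabla_yF_k\|\le2\rho.
\tag{13}
$$

To see this, take $z^0$ with $Az^0\ge\bar h$, and apply A.4 to $z^0$ and to $z^0+(z-z^0)/\sqrt{2\ell}$.

### 5.1. Large multipliers.

Suppose that (13) holds, that $\lambda_k\ge0$, and that $W_k^T\lambda_k=\nabla_yF_k$. The last two conditions define a polyhedron whose vertices have norm at most $2\rho\chi$. We can therefore write

$$
\lambda_k=\lambda_k'+\lambda_k'',\qquad\lambda_k',\lambda_k''\ge0,\qquad\|\lambda_k'\|\le2\rho\chi,\qquad W_k^T\lambda_k''=0.
\tag{14}
$$

**Proposition 5.1.** *There are a number $p=O(n\ell)$ and an event $\mathcal G_1\subseteq\mathcal G_0$, depending only on $h$ and of probability at least $1-2/N$, on which the following holds. Let $z$ be any strictly feasible point such that the numbers $\lambda_j=\mu/r_j$ satisfy $W_k^T\lambda_k=\nabla_yF_k$ for all $k$. Then at most $p$ subproblems contain a multiplier larger than $L$.*

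**Proof.** Define the feasibility margin

$$
\varphi_k(x)=\sup_y\min_j\,(T_kx+W_ky-h_k)_j.
$$

It is either identically $+\infty$ or $1$-Lipschitz. At the point in the statement, $\varphi_k(x)>0$ for every $k$. If subproblem $k$ has a multiplier larger than $L$, then (14) gives $\|\lambda_k''\|_1>m/\eta$. Averaging its constraints with weights $\lambda_k''$ gives

$$
\varphi_k(x)\le\frac{(\lambda_k'')^Tr_k}{\|\lambda_k''\|_1}\le\frac{m\mu}{\|\lambda_k''\|_1}\le\eta.
$$

Now fix a deterministic point $x'$. Let $a_k=\Pr[\varphi_k(x')\le2\eta]$ and $a_k'=\Pr[\varphi_k(x')\le-\eta]$. The second event is the translate of the first by $3\eta e$ in the space of $h_k$. This shift has length at most $\sigma/(4\sqrt\ell)$. Outside a half-space of probability at most $\exp(-\ell)$, it multiplies the Gaussian density by at least

$$
\exp\Big(-\frac{\sqrt{2\ell}}{4\sqrt\ell}-\frac1{32\ell}\Big)\ge\frac12.
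$$

Hence $2a_k'\ge a_k-\exp(-\ell)$.

Let $X_k(x')$ equal $0$ if $\varphi_k(x')\le-\eta$, equal $2$ if $-\eta<\varphi_k(x')\le2\eta$, and equal $1$ otherwise. These variables are independent, and $\mathbb EX_k=1+a_k-2a_k'\le1+\exp(-\ell)$. Thus $\mathbb E\prod_kX_k(x')\le2$.

Take an $\eta$-net of the ball of radius $\rho$ with at most $(1+2\rho/\eta)^n$ points. Let $\mathcal G_1$ be the part of $\mathcal G_0$ on which $\prod_kX_k(x')\le2^p$ at every net point. By Markov's inequality, some $p=O(n\ell)$ gives the stated probability.

At the net point nearest to $x$, no $X_k$ vanishes, and every subproblem with a multiplier larger than $L$ has $X_k=2$. On $\mathcal G_1$, there are therefore at most $p$ such subproblems. $\square$

**Proposition 5.2.** *There is a deterministic $\Lambda\ge3$ with $\ln\Lambda=O(\ell)$ such that the central point satisfies $\Pr[\Omega\text{ and }\|\lambda\|_\infty>\Lambda]\le3/N$.*

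**Proof.** Let $\varphi(h)=\sup_z\min_j(Az-h)_j$, so that $\varphi(h+te)=\varphi(h)-t$. Conditioning on the component of $h$ orthogonal to $e$ gives $\Pr[0<\varphi(h)\le\sigma/N^2]\le1/N$. Markov's inequality gives $\Pr[\|c\|>2nN]\le1/N$.

Suppose that $\Omega$ and $\mathcal G_0$ hold and that neither of these two events occurs. Then some $\tilde z$ has slack $\tilde r\ge\sigma N^{-2}e$. Equations (3), (13), and (14) give $\|\sum_kT_k^T\lambda_k''\|\le K(2nN+3\rho\chi)$. Consequently,

$$
\frac\sigma{N^2}\|\lambda''\|_1\le(\lambda'')^T\tilde r=(\lambda'')^Tr+\Big(\sum_kT_k^T\lambda_k''\Big)^T(\tilde x-x)\le N+2\rho K(2nN+3\rho\chi).
$$

Together with $\|\lambda'\|_\infty\le2\rho\chi$, this provides $\Lambda$. $\square$

### 5.2. Nearly degenerate subproblems.

Let $\beta_k$ be the largest value of $Q_{jj}/r_j$ over the constraints of subproblem $k$. By (11),

$$
\|U_k\|\le2\chi\sqrt m\,\beta_k.
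\tag{15}
$$

Write $\beta_{(1)}\ge\dots\ge\beta_{(K)}$ for these numbers in decreasing order, and set $b=\ln(\Lambda/\mu)$.

**Proposition 5.3.** *There is $i_0=O(n+\ell)$ such that, outside an event of probability at most $1/N$, the conditions $\Omega$ and $\|\lambda\|_\infty\le\Lambda$ imply*

$$
\beta_{(i)}\le\frac{4Nb}{\sigma i}\qquad\text{for all }i_0<i\le K.
$$

**Proof.** Fix a set $\mathcal J$ of constraints, and fix all data other than $h_{\mathcal J}$. The map $h_{\mathcal J}\mapsto\lambda_{\mathcal J}$ is the gradient of a smooth convex function on an open convex set. Its fibers are convex, so it is injective on the set where its Jacobian is nonsingular. The same is true of $h_{\mathcal J}\mapsto r_{\mathcal J}$. By (7), the Jacobian determinant of the latter map has absolute value $\det(I-P)_{\mathcal J\mathcal J}$.

The density of each $h_j$ is at most $1/\sigma$. For an integrable function $\psi\ge0$ on $(0,\infty)$, a change of variables therefore gives

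$$
\mathbb E\Big[\mathbf 1_\Omega\det(I-P)_{\mathcal J\mathcal J}\prod_{j\in\mathcal J}\psi(r_j)\Big]\le\Big(\frac1\sigma\int\psi\Big)^{|\mathcal J|}.
$$

Let $\Psi=\operatorname{diag}(\psi(r_j))$. Summing over $\mathcal J$ and using the expansion of a determinant in principal minors, we obtain

$$
\mathbb E\Big[\mathbf 1_\Omega\det\big(I+\Psi^{1/2}(I-P)\Psi^{1/2}\big)\Big]\le\Big(1+\frac1\sigma\int\psi\Big)^N.
\tag{16}
$$

Fix $i\le K$ and set $\delta=\sigma i/(4Nb)\le1$. Take $\psi(t)=\delta/t$ on $[\mu/\Lambda,1]$ and $\psi(t)=0$ elsewhere. The right-hand side of (16) is then at most $\exp(i/4)$.

Suppose that $\|\lambda\|_\infty\le\Lambda$ and $\beta_{(i)}\ge1/\delta$. Then $i$ different subproblems contain a constraint with $\delta Q_{jj}/r_j\ge1$. Each such constraint has $\mu/\Lambda\le r_j\le\delta$. The block diagonal matrix $\Psi^{1/2}Q\Psi^{1/2}$ thus has at least $i$ eigenvalues that are at least one.

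Since $I-P=Q-V$ and $\operatorname{rank}V\le n$, the positive semidefinite matrix $\Psi^{1/2}(I-P)\Psi^{1/2}$ has at least $i-n$ such eigenvalues. The determinant in (16) is then at least $2^{i-n}$.

By Markov's inequality, this happens with probability at most $2^{n-i}\exp(i/4)\le2^n(2/3)^i$. The sum over $i>i_0$ is at most $1/N$ for some $i_0=O(n+\ell)$. $\square$

### 5.3. Sensitivity to the global cost.

The next result shows that the constraints with large multipliers contribute little to $\zeta$ on average. Its proof exchanges the random variable $c_i$ for the global variable $x_i$.

**Proposition 5.4.** *The central point satisfies*

$$
\mathbb E\big[\mathbf 1_{\Omega\cap\mathcal G_0}\|S^{-1}\|\big]\le\frac{2n\rho\mu}{\sigma K},
\tag{17}
$$

$$
\mathbb E\Big[\mathbf 1_{\Omega\cap\mathcal G_0}\sum_{j:\,L<\lambda_j\le\Lambda}\|s_j\|\Big]=O\Big(\frac{\mu\,n^2m\chi D\ell^3}{\sigma^2K}\Big).
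\tag{18}
$$

**Proof.** Fix $h$ in $\Omega\cap\mathcal G_0$. By (7), $\partial x_i/\partial c_i=-(K/\mu)(S^{-1})_{ii}<0$. Since $x_i$ remains in $[-\rho,\rho]$, integration over $c_i$ gives $\mathbb E|\partial x_i/\partial c_i|\le2\rho/\sigma$. Summing over $i$ proves (17).

To prove (18), let $d_{ij}$ be the absolute value of the Jacobian determinant of $(c_i,h_j)\mapsto(x_i,\ln\lambda_j)$. By (7),

$$
d_{ij}=\frac K{\mu r_j}\Big[(S^{-1})_{ii}(1-P_{jj})+(s_j)_i^2\Big].
$$

Hence (12) states that

$$
\|s_j\|\le\frac{2\chi\mu}K\sum_{i=1}^nd_{ij}.
\tag{19}
$$

Fix $i$ and the entries of $c$ other than $c_i$. Consider the minimization of (2) with $x_i$ frozen at a value $t$. Let $\Omega_t$ be the set of $h$ for which this problem is strictly feasible, and let $\lambda^t(h)$ be its multipliers. They do not depend on $c_i$. By convexity, $\lambda_j^t$ is nondecreasing in $h_j$.

At the central point, $\lambda=\lambda^t(h)$ with $t=x_i$. The chain rule therefore gives

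$$
d_{ij}=\Big|\frac{\partial x_i}{\partial c_i}\Big|\;\frac{\partial\ln\lambda_j^t}{\partial h_j}\bigg|_{t=x_i}.
$$

Substituting $t=x_i$ for $c_i$ and bounding the density of $c_i$ by $1/\sigma$, we obtain

$$
\mathbb E\Big[\mathbf 1_{\Omega\cap\mathcal G_0}\sum_{j:\,L<\lambda_j\le\Lambda}d_{ij}\Big]\le\frac1\sigma\int_{-\rho}^{\rho}\sum_jZ_j(t)\,dt,
\tag{20}
$$

where

$$
Z_j(t)=\mathbb E\Big[\mathbf 1_{\Omega_t\cap\mathcal G_0}\,\mathbf 1_{\{L<\lambda_j^t\le\Lambda\}}\,\frac{\partial\ln\lambda_j^t}{\partial h_j}\Big].
$$

Fix $t$. Let $\mathcal E_j$ be the event that one of the following holds:

- (a) $h\in\Omega_t$ and $\lambda_j^t>L$;
- (b) $h\notin\Omega_t$, but the frozen problem becomes strictly feasible when constraint $j$ is deleted.

If (a) holds and $h_j$ is increased, then (a) or (b) holds at the new value.

The standard normal density at $a$ is at most $1+\max\{a,0\}$ times the probability of exceeding $a$. Condition on the entries of $h$ other than $h_j$. Wherever the integrand of $Z_j(t)$ is nonzero, the density of $h_j$ is then at most $3\sqrt\ell/\sigma$ times the conditional probability of $\mathcal E_j$. The integral of $\partial\ln\lambda_j^t/\partial h_j$ over that set of values is at most $\ln\Lambda$. Therefore

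$$
Z_j(t)\le\frac{3\sqrt\ell\,\ln\Lambda}\sigma\,\Pr[\mathcal E_j].
\tag{21}
$$

It remains to count how many of the events $\mathcal E_j$ occur together. If $h\in\Omega_t$ and $\mathcal G_1$ holds, Proposition 5.1 applies to the minimizer of the frozen problem, and at most $mp$ of them occur.

If $h\notin\Omega_t$, the hyperplane $\{x_i=t\}$ and the convex sets $\{x:\varphi_k(x)>0\}$ have no common point. By Helly's theorem, at most $n+1$ subproblems already prevent strict feasibility. Only their constraints can satisfy (b), so at most $m(n+1)$ of the events occur.

The complement of $\mathcal G_1$ contributes at most $N\cdot2/N$ to the expected count. Thus

$$
\sum_j\Pr[\mathcal E_j]\le mp+m(n+1)+2=O(mn\ell).
$$

Combining this with (19)–(21) proves (18). $\square$

## 6. Convergence of the SIPM.

### 6.1. The iteration bound.

We first combine the estimates of §§4 and 5 at a single value of the barrier parameter.

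**Theorem 6.1.** *Suppose that Assumptions A.1–A.4 hold, and fix $\mu\in(0,1]$ and $\kappa>0$. The probability that the central point for $\mu$ exists and is not $\kappa$-regular is at most $\Theta_\mu/\kappa+6/N$, where*

$$
\Theta_\mu=O\big(n^2m^4\chi^3D^2\sigma^{-3}\ell^4\,(\ell+\ln(1/\mu))\big).
$$

**Proof.** Let $\mathcal G$ be the part of $\Omega$ on which $\mathcal G_1$ holds, $\|\lambda\|_\infty\le\Lambda$, and the conclusion of Proposition 5.3 holds. Then $\Pr[\Omega\setminus\mathcal G]\le6/N$.

On $\mathcal G$, let $\mathcal S$ be the set of subproblems with a multiplier larger than $L$, so that $|\mathcal S|\le p$. By (11), a constraint with $\lambda_j\le L$ has $\|u_j\|\le2\chi L/\mu$. The hypotheses of Proposition 4.2 therefore hold with

$$
\zeta=(1+\sqrt p)\,\frac{2\chi\sqrt m\,L}\mu\,\|S^{-1}\|+\sum_{j:\,\lambda_j>L}\|s_j\|.
$$

Since $L=O(m^{3/2}\chi D\sqrt\ell/\sigma)$ and $p=O(n\ell)$, Proposition 5.4 gives

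$$
\mathbb E[\mathbf 1_{\mathcal G}K\zeta]=O(n^2m^2\chi^2D^2\sigma^{-2}\ell^3).
$$

By (15) and Proposition 5.3,

$$
\sum_k\min\{1,\zeta\|U_k\|\}\le i_0+\frac{8\chi\sqrt m\,Nb\,(1+\ln K)}\sigma\,\zeta.
$$

Recall that $N\le Km$ and $b=O(\ell+\ln(1/\mu))$. On $\mathcal G$, the central point is thus $\hat\kappa$-regular for a random variable $\hat\kappa$ with $\mathbb E[\mathbf 1_{\mathcal G}\hat\kappa]\le\Theta_\mu$. Markov's inequality completes the proof. $\square$

We can now state the main result. Instances that are not strictly feasible are counted as taking no iterations.

**Theorem 6.2.** *Suppose that Assumptions A.1–A.4 hold and that $0<\varepsilon\le1/2$. Let the SIPM of Figure 1 start at any $1$-centered point, which may depend on the data. On $\Omega$, it terminates at a feasible point of (1) with duality gap at most $2m\varepsilon$. Its expected number of iterations, including those in failed attempts, is*

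$$
O\big(n^2m^4\chi^3D^2\sigma^{-3}\,\ell^7\ln^2(1/\varepsilon)\big),\qquad\ell=2\ln(4Kmn\chi D/\sigma).
$$

**Proof.** Consider one halving of the barrier parameter. At recursion depth $d$, there are $2^d$ possible attempts. Their endpoints $\mu$ and $\mu'$ are deterministic, and they satisfy $1-\mu'/\mu\le2^{-d}$.

By Proposition 4.1, such an attempt can fail only if the central point for $\mu$ is not $(2^d/64)$-regular. This is impossible when $2^d\ge64\sqrt N$, so the recursion terminates.

Let $\Theta$ be the largest value of $\Theta_\mu$ over $\varepsilon/2\le\mu\le1$. By Theorem 6.1, the expected number of failures in one halving is at most

$$
\sum_{d:\,2^d<64\sqrt N}2^d\Big(\frac{64\Theta}{2^d}+\frac6N\Big)=O(\ell\Theta).
$$

The number of attempts is one plus twice the number of failures. Each attempt takes at most $J=O(\ell)$ iterations, and there are $\lceil\log_2(1/\varepsilon)\rceil$ halvings. The product of these bounds gives the result. $\square$

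Taking $m=\chi=1$ and no local variables, we obtain a bound for ordinary linear programs in inequality form. With $n$ variables and $K$ constraints, and under the same assumptions, it is $O(n^2D^2\sigma^{-3}\ell^7\ln^2(1/\varepsilon))$.

### 6.2. The starting point.

Like the classical bound, Theorem 6.2 counts from a centered point. Finding that point need not cost a power of $K$, provided that subproblems may be solved exactly during initialization.

**Proposition 6.1.** *Suppose that Assumptions A.1–A.4 hold. Outside an event of probability at most $4/N$, a $1$-centered point of a strictly feasible instance can be computed with one Newton system and $O(n^2\ell)$ rounds in which the barrier subproblems are solved independently at a fixed $x$.*

**Proof.** Let $f$ be the function (2) with $\mu=1$, and set $\delta=1/(256\sqrt N)$. Assume that $\mathcal G_0$ holds and that $\|\lambda\|_\infty\le\Lambda$ at the minimizer of $f$.

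The function $f$ is self-concordant (Nesterov [14, §4.1]). This has two consequences. A point at local distance at most $\sqrt\delta$ from the minimizer is $\delta$-optimal. A $\delta$-optimal point has squared Newton decrement at most $4\delta$.

At the minimizer, changing only $x$ by $\Delta x$ has local length at most $\sqrt K\Lambda\|\Delta x\|$. The $\delta$-optimal set of $x\mapsto\min_yf(x,y)$ therefore contains a ball of radius $\sqrt{\delta/K}/\Lambda$. It also lies in the ball of radius $\rho$. Solving the subproblems gives the value and gradient of this convex function, or a hyperplane separating $x$ from its domain. The ellipsoid method thus finds a $\delta$-optimal $z$ in $O(n^2\ell)$ rounds.

Let $\Delta z$ be the Newton step for $f$ at $z$. With $r=Az-h$, let $a=R^{-1}A\Delta z$, so that $\|a\|^2\le4\delta$. The point $\big(z+\Delta z,\ r\circ(e+a),\ R^{-1}(e-a)\big)$ satisfies (3). Its products are $e-a\circ a$, so it is $1$-centered. $\square$

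## 7. A lower bound.

In this section, we show that the perturbation of the right-hand sides cannot be dispensed with. Our example combines a polygon with many sides, as in Powell [16], with repeated redundant constraints. Deza et al. [5] use such constraints on Klee-Minty cubes of growing dimension to obtain a square-root lower bound up to logarithmic factors.

Let $K_0=\lfloor\sqrt K\rfloor$ and $d_j=(\cos(2\pi j/K_0),\sin(2\pi j/K_0))$. Consider the nominal problem

$$
\min\ -x_2\quad\text{s.t.}\quad-d_j^Tx\ge-1\ \ (j\le K_0),\qquad x_1\ge-4\ \ (K_0<j\le K).
\tag{22}
$$

Each constraint is a subproblem without local variables. For $K\ge16$, Assumptions A.2–A.4 hold with $n=2$, $m=\chi=1$, and $D=3$.

**Theorem 7.1.** *Fix $\Gamma\ge2$, and let $K$ be sufficiently large in terms of $\Gamma$. Perturb the right-hand sides of (22) by at most $\theta\le10^{-4}$ each, and perturb its cost vector by at most $10^{-2}$ in norm. Consider a polygonal path of interior points on which $r_j\lambda_j\le\Gamma$ for all $j$. If it joins a $1$-centered point to a $\mu$-centered point with $\mu\le10^{-2}$, then it has at least*

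$$
c_\Gamma\,(\theta+1/K)^{-1/2}
$$

*segments, where $c_\Gamma>0$ depends only on $\Gamma$.*

**Proof.** Constants in this proof may depend on $\Gamma$. By (3), every point of the path satisfies

$$
f:=\sum_{j\le K_0}\lambda_jd_j=-Kc+\Big(\sum_{j>K_0}\lambda_j\Big)(1,0).
\tag{23}
$$

The second coordinate of $f$ lies between $0.99K$ and $1.01K$. Hence $\sum_{j\le K_0}\lambda_j\ge\|f\|\ge K/2$.

We first confine $x$ to a thin annulus. Feasibility gives $\|x\|\le(1+\theta)/\cos(\pi/K_0)=1+\theta+O(1/K)$. Suppose that $\|x\|=1-\theta-\delta$ with $\delta>0$. The function $t\mapsto1/(1-\theta-\|x\|\cos t)$ has one peak on the circle, of height $1/\delta$. Its mean is $((1-\theta)^2-\|x\|^2)^{-1/2}\le2/\sqrt\delta$. Comparing a sum over equally spaced angles with the integral gives

$$
\frac K{2\Gamma}\le\sum_{j\le K_0}\frac1{r_j}\le\frac2\delta+2\sqrt{\frac K\delta}.
$$

Thus $\delta\le64\Gamma^2/K$, and the whole path satisfies $\big|\|x\|-1\big|\le\theta+O(1/K)$. A segment inside an annulus with radii $a<a'$ has length at most $2\sqrt{a'^2-a^2}$. Each segment therefore moves $x$ by $O(\sqrt{\theta+1/K})$.

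We next show that the endpoints are far apart. Since $d_j^Tx\ge1-\theta-r_j$, we have $f^Tx\ge(1-\theta)\|f\|-\Gamma K_0$. With the upper bound on $\|x\|$, this gives

$$
\big\|x-f/\|f\|\big\|^2\le4\theta+\theta^2+O(K^{-1/2}).
$$

For large $K$, the distance from $x$ to $f/\|f\|$ is thus at most $0.03$. Also, $2.99\le r_j\le5.01$ for $j>K_0$.

At the first point, these constraints have $\lambda_j\ge0.195$. By (23), the first coordinate of $f/\|f\|$ is then at least $0.17$. At the last point, they have $\lambda_j\le0.004$, and that coordinate is at most $0.015$. Hence $x_1$ changes by at least $0.09$ along the path, which proves the result. $\square$

The theorem applies to the retained iterates of Figure 1. Indeed, at step length $t\in[0,1]$ in (4), the vector of products is the convex combination

$$
(1-t)\,r\circ\lambda+(t-t^2)\mu'e+t^2\,r^+\circ\lambda^+,
$$

where $r^+$ and $\lambda^+$ result from the full step. Its entries are at most $3/2$.

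With $\theta=0$, the theorem gives order $\sqrt K$ iterations for a constant reduction of $\mu$, even if the cost is slightly perturbed. Under A.1, we may take $\theta=O(\sigma\sqrt{\ln K})$ with high probability. Choosing $K=\lceil1/\sigma\rceil$ then gives a lower bound of order $\sigma^{-1/2}/\ln^{1/4}(1/\sigma)$ for small $\sigma$.

## 8. Conclusions.

For linear and convex quadratic PSPs, the square root in the classical iteration bound is attained in the worst case, but it does not survive a small perturbation of the right-hand sides and the global cost. Under the assumptions of §2, and with the other parameters fixed, the expected number of SIPM iterations from a centered point is polylogarithmic in the number of subproblems. The total arithmetic work of these iterations is then nearly linear in that number.

The exponents in Theorem 6.2 have not been optimized, and the bound improves on the classical one only when $K$ is very large relative to the other parameters. The theorem concerns the barrier update of Figure 1 and does not cover the heuristics of particular solvers. Whether the dependence on $\chi$ can be removed, and whether a similar result holds for nonlinear constraints or nonconvex subproblems, remain open.
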